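\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{table}{section}
\newcommand\bE{{\mathbb E}}
\newcommand\bP{{\mathbb P}}
\newcommand\cG{\mathcal{G}}
\newcommand\cP{\mathcal{P}}
\newcommand\1{{\bf 1}}
\newcommand\lo{\underline{\sigma}}
\newcommand\hi{\overline{\sigma}}
\newcommand\aM{\langle M\rangle}
\newcommand\Var{\mathrm{Var}}

\title{Verification of Multi-Period Value at Risk Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Davis [Stat.\ Risk Model.\ 2016] showed that correct one-period forecasts of value at risk are calibrated, at the iterated logarithm rate, in every model with continuous conditional distributions. We extend this theorem to overlapping forecasts at any horizon $h$, with sharp constants and no further hypothesis. If $p$ is the exceedance probability, the possible constants in the law of the iterated logarithm fill an interval $[\lo,\hi]$, where $\hi^2=hp(1-p)$. The lower end is $\lo^2=p-(2h-1)p^2$ for $p\le(h-1)^{h-1}/h^h$, a range that includes ten-day forecasts at the 97.5\% and 99\% levels. In this range we also find the least distribution of the exceedance count in the convex order, for every sample size. Worst-case tail probabilities are asymptotically $2\hi/(\hi+\lo)$ times those of the normal law with the largest variance. When $hp<1$, an observable time change restores both a model-independent law of the iterated logarithm and a normal limit that is uniform over all models.

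\medskip\noindent\textsc{JEL classification:} C12\,\,C22\,\,C53\,\,G17

\noindent\textsc{Key words:} Value at risk, calibration, overlapping forecasts, prequential statistics, convex order, law of the iterated logarithm.
\end{abstract}
\maketitle

\section{Introduction}

Market risk is usually measured over a holding period of five or ten days, but it is recomputed daily. Successive forecasts therefore refer to overlapping periods, and one bad day can cause a run of exceedances. A risk manager who counts exceedances needs to know how far the count can stray from its target when every forecast is correct.

\begin{definition}\label{def:var}
Let $Y_1,Y_2,\ldots$ be one-period losses and let $\cG_k$ be the information at time $k$, with $Y_k=0$ and $\cG_k$ trivial for $k\le0$. Fix an integer $h\ge1$ and $\beta\in(0,1)$, and put $p=1-\beta$.

\noindent(i) The $h$-period loss is $L_k=Y_{k-h+1}+\cdots+Y_k$. Its \emph{value at risk} (VaR) $q_k$ is the lower $\beta$-quantile of the conditional distribution of $L_k$ given $\cG_{k-h}$.

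\noindent(ii) The \emph{exceedance indicators} are $I_k=\1_{(L_k>q_k)}$. We write
\[ X_k=I_k-p,\qquad N_n=\sum_{k=1}^nI_k,\qquad S_n=N_n-np,\]
with $N_n=0$ for $n\le0$.
\end{definition}

Let $\cP_c$ be the class of all models in which the conditional distribution of each $Y_k$ given $\cG_{k-1}$ is continuous. For $h=1$, Theorem 5.2 of Davis (2016) states that throughout $\cP_c$
\begin{equation}\label{davis}
\frac{S_n}{b_n(n\log\log n)^{1/2}}\to0\quad\text{a.s.}
\end{equation}
for every predictable sequence $b_n\uparrow\infty$. The result needs no stationarity, mixing or moments. Its proof applies the law of the iterated logarithm (LIL) to the $I_k$, which for $h=1$ are i.i.d.\ in every model; see also Christoffersen (1998). The one-period theory has since been refined by integral tests (Sasai, Miyabe and Takemura, 2019) and by tests valid at all stopping times (Casgrain, Larsson and Ziegel, 2024; Wang, Wang and Ziegel, 2025).

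For $h\ge2$ the law of $(I_k)$ depends on the model, and Nolde and Ziegel (2017, \S2.2.2) point out that the exact binomial theory is lost. Two remedies are in use. One is to assume mixing and estimate a long-run variance (Giacomini and White, 2006). The other is to split the data into $h$ non-overlapping subsequences and combine the results (Diebold, Gunther and Tay, 1998; Henzi and Ziegel, 2022; Arnold, Henzi and Ziegel, 2023). Splitting needs no assumptions, and it readily gives \eqref{davis} at a fixed horizon, together with upper bounds on dispersion. It does not tell us which behaviours of $S_n$ can occur, or what the correct critical values are.

We answer these questions for the full class $\cP_c$. Two constants $\lo\le\hi$ govern the answers. Theorem \ref{thm:lil} shows that
\[ \lo\le\limsup_{n\to\infty}\frac{S_n}{(2n\log\log n)^{1/2}}\le\hi\quad\text{a.s.}\]
in every model, and that each value in the interval occurs. Theorem \ref{thm:tail} shows that for $x\ge0$
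\[ \lim_{n\to\infty}\ \sup_{\bP\in\cP_c}\bP[S_n\ge x\sqrt n]=\frac{2\hi}{\hi+\lo}\bigl(1-\Phi(x/\hi)\bigr),\]
where $\Phi$ is the standard normal distribution function. A normal approximation is therefore unsafe even when it uses the largest possible variance. For $h=1$ the two constants coincide and we recover the LIL behind \eqref{davis}.

The upper constant, $\hi^2=hp(1-p)$, is elementary. The lower one is the value of an extremal problem, which we solve exactly for $p\le(h-1)^{h-1}/h^h$ and at certain larger values. For the remaining $p$ we do not have a closed formula, but we locate $\lo^2$ to within $2p^2$.

Several ingredients come from elsewhere. The process that is extremal for small $p$ is the measure of Shearer (1985), whose existence threshold on the integers appears in Liggett, Schonmann and Stacey (1997) and Mathieu and Temmel (2012). Shearer's theorem says that it minimises the probability of no exceedance; we show that it minimises the expectation of every convex function of the count. A related extremal problem for stationary one-dependent sequences was studied by Gandolfi, Keane and de Valk (1989). The limiting tail above is that of the $G$-normal law of Peng (2019), whose relevance to testing was observed by Peng and Zhou (2020). To our knowledge, its appearance for overlapping forecasts and the identification of its parameters are new.

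Section \ref{sec:cal} reduces the problem to one about binary sequences. Section \ref{sec:count} gives the finite-sample bounds and evaluates $\lo$. Section \ref{sec:qf} contains the calibration theorems, and Section \ref{sec:num} gives numerical values. The analysis of $\lo$ for larger $p$ is in Appendix \ref{app}.

\section{Calibration of multi-period predictions}\label{sec:cal}

As in Davis (2016), a model is a probability measure on the canonical space of a process $(Y_k,H_k)$, where $H_k$ is a vector of other data, and $(\cG_k)$ is the natural filtration.

\begin{definition}
A finite or infinite binary sequence $(I_k)$ is \emph{admissible} if $\bP[I_k=1\mid I_1,\ldots,I_{k-h}]=p$ for every $k$. For $k\le h$ there is no conditioning.
\end{definition}

\begin{proposition}\label{prop:red}
Under every $\bP\in\cP_c$,
\begin{equation}\label{lag}
\bP[I_k=1\mid\cG_{k-h}]=p\quad\text{a.s.,}\qquad k\ge1,
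\end{equation}
so the exceedance sequence is admissible. Conversely, every infinite admissible sequence has the law of the exceedance sequence of some $\bP\in\cP_c$.
\end{proposition}

\begin{proof}
The variable $q_k-(L_k-Y_k)$ is $\cG_{k-1}$-measurable, so continuity gives $\bP[L_k=q_k]=0$. Now \eqref{lag} follows from the definition of a quantile.

For the converse, let $E_k$ be i.i.d.\ standard exponential variables independent of $(I_k)$. Put $L_k=(2I_k-1)E_k$, define $Y_k=L_k-Y_{k-1}-\cdots-Y_{k-h+1}$ recursively, and take $H_k=0$. Then $\cG_k=\sigma(I_j,E_j:j\le k)$, and $Y_k$ has a conditional density given $\cG_{k-1}$. Given $\cG_{k-h}$, the variable $L_k$ has a positive density with mass $p$ on $(0,\infty)$. Hence $q_k=0$ and $\1_{(L_k>q_k)}=I_k$.
\end{proof}

The same proof applies if the target of the forecast is $Y_k$ rather than the cumulative loss. We shall use four facts, each immediate from the definition or from the tower property.

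\smallskip\noindent(a) The admissible laws on $\{0,1\}^n$ are defined by linear equations, so they form a compact convex set.

\noindent(b) If a sequence is cut into blocks at fixed times, and each block is admissible conditionally on the earlier ones, then the whole sequence is admissible.

\noindent(c) Under \eqref{lag}, the sequence $I_{a+h},I_{a+h+1},\ldots$ is admissible conditionally on $\cG_a$.

\noindent(d) Terms of an admissible sequence whose indices are at least $h$ apart are i.i.d.\ Bernoulli$(p)$.

\smallskip
Let $v_n$ be the minimum of $\Var\,N_n$ over admissible laws. By (b) we have $v_{m+n}\le v_m+v_n$, so we may define
\begin{equation}\label{consts}
\lo^2=\lim_{n\to\infty}\frac{v_n}n=\inf_n\frac{v_n}n,\qquad\hi^2=hp(1-p).
\end{equation}
Split $N_n$ by residue classes modulo $h$ and use (d) with the Cauchy--Schwarz inequality. This gives the upper bound in
\begin{equation}\label{varbd}
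n\lo^2\le\Var\,N_n\le n\hi^2,
\end{equation}
and the lower bound holds by definition. The \emph{block sequence} repeats each term of an i.i.d.\ Bernoulli$(p)$ sequence $h$ times. It is admissible and attains the upper bound when $h$ divides $n$.

\section{The exceedance count}\label{sec:count}

\subsection{A renewal model}
To make the count as concentrated as possible we should keep exceedances apart. The extent to which this can be done is controlled by the sequence
\begin{equation}\label{Z}
Z_n=1\quad(n\le0),\qquad Z_n=Z_{n-1}-pZ_{n-h}\quad(n\ge1).
\end{equation}
Put $p_h=(h-1)^{h-1}/h^h$, with $p_1=1$. The next lemma is known from the work cited in the introduction; we include the short proof.

\begin{lemma}\label{lem:Z}
$Z_n>0$ for all $n$ if and only if $p\le p_h$.
\end{lemma}

\begin{proof}
The case $h=1$ is clear. For $h\ge2$, as long as the terms are positive, the ratios $\rho_n=Z_n/Z_{n-1}$ satisfy
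\[\rho_n=1-\frac p{\rho_{n-1}\cdots\rho_{n-h+1}},\qquad n\ge1,\]
with $\rho_n=1$ for $n\le0$. If $p\le p_h$, induction gives $\rho_n\ge1-1/h$. Conversely, if all terms are positive, induction shows that $\rho_n$ is nonincreasing. Its limit $\rho\in[0,1]$ satisfies $p=\rho^{h-1}(1-\rho)\le p_h$.
\end{proof}

Let $m\in\{1,2,\ldots,\infty\}$ be such that $Z_n\ge0$ for all $n\le m$. Let $T$ take values in $\{1,\ldots,m\}\cup\{\infty\}$, with $\bP[T>n]=Z_n$ for finite $n\le m$. A \emph{cycle} lasts $\min(T+h-1,m)$ periods. It has one exceedance, in its $T$th period, if $T<\infty$, and none otherwise. The \emph{renewal model with cut-off $m$} is a concatenation of independent cycles.

\begin{lemma}\label{lem:ren}
The renewal model is admissible.
\end{lemma}

\begin{proof}
We use induction on $k$. Put $t=(k-h)^+$ and condition on $I_1,\ldots,I_t$. These values determine the time $s\le t$ such that the cycle containing period $t+1$ begins with period $s+1$.

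If this cycle has had its exceedance by time $t$, then its last period $e$ is determined, and $e\le t+h-1<k$. If it has not, and $k>s+m$, then its last period is $e=s+m<k$. In both cases an independent copy of the whole sequence starts after $e$. The conditional probability of $I_k=1$ is then $\bP[I_{k-e}=1]$, which equals $p$ by the inductive hypothesis.

In the remaining case the cycle contains period $k$, and the conditional probability is
\[\bP[T=k-s\mid T>t-s]=\frac{Z_{k-s-1}-Z_{k-s}}{Z_{k-s-h}}=p.\qedhere\]
\end{proof}

When $p\le p_h$ we may take $m=\infty$. Exceedances are then always at least $h$ periods apart, and the model is Shearer's measure. Denote its count by $N_n^*$. By (d) and a count of the $h$-separated subsets of $\{1,\ldots,n\}$,
\begin{equation}\label{pgf}
\bE\bigl[z^{N_n^*}\bigr]=\sum_{j=0}^{\lceil n/h\rceil}\binom{n-(j-1)(h-1)}{j}p^j(z-1)^j.
\end{equation}

\subsection{Extremal distributions}
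The following result replaces the binomial law of the one-period theory. For $h=1$ both of its bounds reduce to that law.

\begin{theorem}\label{thm:cx}
Let $\bP\in\cP_c$ and let $f$ be convex.

\noindent(i) If $p\le p_h$, then $\bE f(N_n)\ge\bE f(N_n^*)$ for every $n$.

\noindent(ii) If $h$ divides $n$, then $\bE f(N_n)\le\bE f(hB)$, where $B$ is binomial with parameters $n/h$ and $p$.

\noindent Each bound is attained, for all $f$ and $n$ at once, by a model in $\cP_c$.
\end{theorem}

\begin{proof}
(i) For integers $j\ge0$ put $U_j(n)=\bE(j-N_n)^+$. For $j,n\ge1$,
\[(j-N_{n-1})^+-(j-N_n)^+=I_n\1_{(N_{n-1}<j)}\le I_n\1_{(N_{n-h}<j)}.\]
Equality holds for Shearer's measure, since there $I_n=1$ implies $N_{n-1}=N_{n-h}$. By \eqref{lag}, the right side has expectation
\[p\,\bP[N_{n-h}<j]=p\bigl(U_j(n-h)-U_{j-1}(n-h)\bigr).\]
Let $D_j(n)=U_j(n)-\bE(j-N_n^*)^+$. Subtracting the two relations gives
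\[e_j(n):=D_j(n)-D_j(n-1)+pD_j(n-h)\ge pD_{j-1}(n-h),\qquad n\ge1.\]
Since $D_j(n)=0$ for $n\le0$, the recursion \eqref{Z} yields
\[D_j(n)=\sum_{k=1}^nZ_{n-k-h+1}\,e_j(k).\]
The coefficients are positive by Lemma \ref{lem:Z}, and $D_0=0$. Induction on $j$ now gives $D_j\ge0$. On $\{0,\ldots,n\}$ a convex function is an affine function plus a nonnegative combination of the functions $(j-\cdot)^+$. Both counts have mean $np$, so (i) follows.

(ii) This is the averaging argument of Hoeffding (1963, \S5). Let $B_1,\ldots,B_h$ be the counts in the residue classes modulo $h$. Each has the law of $B$ by (d), and $f(N_n)\le h^{-1}\sum_if(hB_i)$.

Shearer's measure and the block sequence attain the bounds, and they arise from models in $\cP_c$ by Proposition \ref{prop:red}.
\end{proof}

\subsection{The minimal variance}
When $p>p_h$, exceedances must sometimes occur within $h$ periods of each other. The next theorem measures the resulting increase in variance.

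\begin{theorem}\label{thm:var}
(i) If $p\le p_h$, then $\lo^2=p-(2h-1)p^2$.

\noindent(ii) If $p_h<p\le1/h$ and $r=\min\{n:Z_n\le0\}$, then
\begin{equation}\label{sandwich}
2p^2\sum_{i=1}^{h-1}Z_{r-i}\ \le\ \lo^2-\bigl(p-(2h-1)p^2\bigr)\ \le\ 2p^2\sum_{i=2}^{h}Z_{r-i}.
\end{equation}
The lower bound is strictly positive and is attained if $Z_r=0$. The two bounds differ by at most $2p^2$.

\noindent(iii) We have $\lo>0$ if $hp<1$, $\lo=0$ if $hp=1$, and $\lo\le p$ if $hp>1$.
\end{theorem}

For (i), let $\Pi_n$ be the number of pairs $j<k\le n$ with $k-j<h$ and $I_j=I_k=1$. Expanding the variance and using (d), we obtain for every admissible law
\begin{equation}\label{pairs}
\Var\,N_n=n\bigl(p-(2h-1)p^2\bigr)+2\bE\Pi_n+h(h-1)p^2,\qquad n\ge h.
\end{equation}
Shearer's measure has $\Pi_n=0$, which proves (i). Parts (ii) and (iii) follow from Propositions \ref{pA1}--\ref{pA3} in the appendix.

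\section{Quantile forecasting}\label{sec:qf}

\subsection{Martingale analysis}
Throughout this subsection $(\cG_k)$ may be any filtration to which $(I_k)$ is adapted and for which \eqref{lag} holds. Following Gordin (1969), put
\[M_n=\bE[S_{n+h-1}\mid\cG_n]=S_n+R_n,\qquad R_n=\sum_{j=1}^{h-1}\bE[X_{n+j}\mid\cG_n].\]
By \eqref{lag}, $M$ is a martingale with $M_0=0$. It has bounded increments and is within $h$ of both $S_n$ and $S_{n+h-1}$.

Its predictable variation $\aM_n$ depends on the model. The weak prequential principle (Dawid and Vovk, 1999) asks for a norming that uses only forecasts and outcomes. We use the truncated sum of Hansen and Hodrick (1980),
\begin{equation}\label{V}
V_n=\sum_{j,k\le n,\ |j-k|<h}X_jX_k.
\end{equation}

\begin{lemma}\label{lem:M}
(i) For $a\ge0$ and $m\ge1$, almost surely
\[\lo\sqrt m-2h\le\bE\bigl[(M_{a+m}-M_a)^2\mid\cG_a\bigr]^{1/2}\le\hi\sqrt m+2h.\]
(ii) For each $\epsilon>0$ there is a constant $C=C(\epsilon,h,p)$ such that, with probability at least $1-Ce^{-n/C}$,
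\[\lo^2-\epsilon\le\frac{\aM_n}n\le\hi^2+\epsilon\qquad\text{and}\qquad\max_{k\le n}|V_k-\aM_k|\le\epsilon n.\]
\end{lemma}

\begin{proof}
The increment $M_{a+m}-M_a$ is within $2h$ of $X_{a+h}+\cdots+X_{a+h+m-1}$. Part (i) follows from (c), \eqref{varbd} and Minkowski's inequality.

For (ii) we use the Azuma--Hoeffding inequality: a martingale $W$ with $W_0=0$ and increments bounded by $K$ satisfies $\bP[\max_{k\le n}|W_k|\ge t]\le2\exp(-t^2/(2nK^2))$. Choose $m$ so large that, by (i), the conditional mean of $(\aM_{a+m}-\aM_a)/m$ given $\cG_a$ is always within $\epsilon/2$ of $[\lo^2,\hi^2]$. Applying the inequality to the centred increments of $\aM$ over successive blocks of length $m$ gives the first assertion.

For the second, note that $M_k-M_{k-1}=X_k+R_k-R_{k-1}$ has conditional mean zero. Therefore
\[\aM_k-\aM_{k-1}=\bE[(X_k+R_k)^2\mid\cG_{k-1}]-R_{k-1}^2.\]
It follows that the bounded variables
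\[\xi_k=X_k^2+2X_k\sum_{j=1}^{h-1}X_{k+j}+R_k^2-R_{k-1}^2-(\aM_k-\aM_{k-1})\]
satisfy $\bE[\xi_k\mid\cG_{k-1}]=0$. Since $\xi_k$ is $\cG_{k+h-1}$-measurable, the $\xi_k$ in each residue class modulo $h$ are martingale differences. Finally $V_n-\aM_n$ differs from $\sum_{k\le n}\xi_k$ by a bounded amount, so the same inequality applies.
\end{proof}

\subsection{Calibration of quantile estimates}

\begin{theorem}\label{thm:lil}
(i) For every $h\ge1$ and $\bP\in\cP_c$, and for either choice of sign,
\begin{equation}\label{lil}
\lo\le\limsup_{n\to\infty}\frac{\pm S_n}{(2n\log\log n)^{1/2}}\le\hi\quad\text{a.s.}
\end{equation}
(ii) For each $\sigma\in[\lo,\hi]$ there is a model in $\cP_c$ in which both upper limits equal $\sigma$ a.s.

\noindent(iii) If $hp<1$, then for every $\bP\in\cP_c$ we have $V_n\to\infty$ and
\[\limsup_{n\to\infty}\frac{\pm S_n}{(2V_n\log\log V_n)^{1/2}}=1\quad\text{a.s.}\]
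\end{theorem}

\begin{proof}
A martingale with bounded increments converges a.s.\ on $\{\aM_\infty<\infty\}$. On $\{\aM_\infty=\infty\}$ it satisfies
\[\limsup_{n\to\infty}\frac{\pm M_n}{(2\aM_n\log\log\aM_n)^{1/2}}=1\quad\text{a.s.}\]
(Stout, 1970; Freedman, 1975). By Lemma \ref{lem:M}(ii) and the Borel--Cantelli lemma, almost surely all limit points of $\aM_n/n$ lie in $[\lo^2,\hi^2]$ and $V_n-\aM_n=o(n)$. As $|M_n-S_n|\le h$, this proves (i). If $hp<1$, then $\lo>0$ by Theorem \ref{thm:var}. Hence $V_n/\aM_n\to1$, which proves (iii).

For (ii), concatenate independent blocks of lengths $j=1,2,\ldots$. Let the law of the $j$th block be a mixture of a law attaining $v_j$ and the law of the first $j$ terms of the block sequence. By \eqref{consts} the weights can be chosen so that its count has variance $\sigma^2j+o(j)$. The sequence is admissible by (a) and (b).

In its natural filtration, $M=S$ at the ends of blocks, and the increments of $M$ within a block depend only on that block. The increments of $\aM$ over the blocks are thus independent and $O(j)$, with means $\sigma^2j+o(j)$. Since $\sum j^2/j^4<\infty$, Kolmogorov's strong law gives $\aM_n/n\to\sigma^2$ a.s. The martingale LIL and Proposition \ref{prop:red} complete the proof.
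\end{proof}

In particular \eqref{davis} holds at every horizon. If $hp<1$, there is no model in which the factor $b_n$ can be dropped. This fails at $hp=1$: place exactly one exceedance in each block of $h$ periods, uniformly and independently, and $S_n$ stays bounded.

\subsection{Critical values}
The variance of the count can react to its past values. A model can use high variance while the count is below a critical level and low variance once it is above. The next result gives the exact effect on the size of a test.

\begin{theorem}\label{thm:tail}
For every $h\ge1$ and $x\ge0$, and for either choice of sign,
\begin{equation}\label{tail}
\lim_{n\to\infty}\ \sup_{\bP\in\cP_c}\bP[\pm S_n\ge x\sqrt n]=\frac{2\hi}{\hi+\lo}\bigl(1-\Phi(x/\hi)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We treat $S_n$, the argument for $-S_n$ being the same. The method is Lindeberg's, applied to the self-similar solution of the $G$-heat equation.

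Suppose first that $\lo>0$. Put $\sigma(y)=\hi$ for $y\le0$ and $\sigma(y)=\lo$ for $y>0$. Let $g$ be the distribution function with density
\[g'(y)=\frac2{\hi+\lo}\,\Phi'\bigl(y/\sigma(y)\bigr).\]
The right side of \eqref{tail} is $g(-x)$. Since $g''(y)=-yg'(y)/\sigma(y)^2$, the function $u(t,y)=g(y/\sqrt t)$ satisfies
\[u_t=\tfrac12\sigma(y)^2u_{yy},\qquad u_{yy}\ge0\ \text{ for }y\le0,\qquad u_{yy}\le0\ \text{ for }y>0.\]
For $\epsilon\le t\le1+\epsilon$, the derivatives $u_t$, $u_y$ and $u_{yy}$ are bounded and Lipschitz.

Fix $\epsilon>0$, a real number $z$ and a multiple $m$ of $h$. Put
\[t_i=1+\epsilon-\frac{im}n,\qquad y_i=\frac{M_{im}}{\sqrt n}-z,\qquad w_i=\frac1m\bE\bigl[(M_{(i+1)m}-M_{im})^2\mid\cG_{im}\bigr].\]
For $0\le i<\lfloor n/m\rfloor$, Taylor's formula gives
\begin{equation}\label{taylor}
\bE[u(t_{i+1},y_{i+1})\mid\cG_{im}]-u(t_i,y_i)=\frac m{2n}\bigl(w_i-\sigma(y_i)^2\bigr)u_{yy}(t_i,y_i)+O(n^{-3/2}),
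\end{equation}
uniformly over models. By Lemma \ref{lem:M}(i), $w_i$ is within $O(m^{-1/2})$ of $[\lo^2,\hi^2]$. In view of the sign of $u_{yy}$, the first term on the right is at most $C_\epsilon m^{1/2}/n$. Sum over $i$, let $n\to\infty$, and then let $m\to\infty$. We obtain
\[\limsup_{n\to\infty}\ \sup_{\bP\in\cP_c}\bE\,u(\epsilon,S_n/\sqrt n-z)\le u(1+\epsilon,-z).\]

For the reverse inequality, build a sequence in blocks of length $m$. After time $im$ use the block sequence if $S_{im}\le z\sqrt n$, and a law attaining $v_m$ otherwise. The result is admissible by (b), and $M_{im}=S_{im}$ in its natural filtration. Hence $|w_i-\sigma(y_i)^2|\le v_m/m-\lo^2$, which tends to zero as $m\to\infty$. Summing \eqref{taylor} again and using Proposition \ref{prop:red}, we conclude that
\begin{equation}\label{smooth}
\lim_{n\to\infty}\ \sup_{\bP\in\cP_c}\bE\,u(\epsilon,S_n/\sqrt n-z)=u(1+\epsilon,-z).
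\end{equation}
For $\delta>0$ and $\gamma=g(-\delta/\sqrt\epsilon)+1-g(\delta/\sqrt\epsilon)$ we have
\[u(\epsilon,y-\delta)-\gamma\le\1_{(y\ge0)}\le u(\epsilon,y+\delta)+\gamma.\]
Apply \eqref{smooth} with $z=x\pm\delta$, and let $\epsilon\to0$ and then $\delta\to0$. This proves \eqref{tail}.

If $\lo=0$, replace $\lo$ by a small $\sigma_0>0$ in the definitions of $\sigma(\cdot)$ and $g$. On $y>0$ we have $\sigma_0^2|u_{yy}|=2|u_t|\le C\sigma_0/\epsilon$, so both halves of \eqref{smooth} hold with an error $O(\sigma_0/\epsilon)$. As $\sigma_0\to0$, the function $g$ converges uniformly to $\min(2\Phi(y/\hi),1)$. Hence \eqref{smooth} holds for this limiting function, and the last step is unchanged.
\end{proof}

\subsection{A distribution-free test}
When $h\ge2$ and $\lo<\hi$, the limiting behaviour of $S_n/\sqrt n$ depends on the model. The dependence disappears if the test is run until $V_n$ reaches a prescribed level.

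\begin{theorem}\label{thm:stop}
Suppose $hp<1$ and let $\tau_\lambda=\min\{n:V_n\ge\lambda\}$. Then $\tau_\lambda<\infty$ a.s.\ in every model, and
\[\lim_{\lambda\to\infty}\ \sup_{\bP\in\cP_c}\ \sup_x\Bigl|\bP\bigl[S_{\tau_\lambda}\le x\sqrt\lambda\,\bigr]-\Phi(x)\Bigr|=0.\]
\end{theorem}

\begin{proof}
Finiteness follows from Theorem \ref{thm:lil}(iii). Take any sequence of levels $\lambda\to\infty$ and any accompanying sequence of models. Put $n=\lceil2\lambda/\lo^2\rceil$ and $\tau=\min(\tau_\lambda,n)$. Lemma \ref{lem:M}(ii) gives $\bP[\tau_\lambda\le n]\to1$. Since $V$ has bounded increments, $V_\tau/\lambda\to1$ in probability, and the same lemma gives $\aM_\tau/\lambda\to1$ in probability.

The martingales $M_{\min(k,\tau)}/\sqrt\lambda$ thus have increments $O(\lambda^{-1/2})$ and terminal predictable variation tending to one. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $M_\tau/\sqrt\lambda$ converges in law to the standard normal. So does $S_{\tau_\lambda}/\sqrt\lambda$. The convergence is uniform in $x$ because $\Phi$ is continuous, and uniform in $\bP$ because the models were arbitrary.
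\end{proof}

\section{Five-day and ten-day forecasts}\label{sec:num}

We have $p_5\approx0.0819$ and $p_{10}\approx0.0387$. The exact formulas of Theorems \ref{thm:cx}(i) and \ref{thm:var}(i) therefore cover five-day VaR at levels of 92\% and above, and ten-day VaR at levels of 96.2\% and above. Table \ref{tab} lists the constants in four standard cases.

\begin{table}[htb]
\begin{tabular}{|c|c|c|c|c|}\hline
$h$&$\beta$&$\lo^2$&$\hi^2$&$2\hi/(\hi+\lo)$\\ \hline
5&95\%&0.0275&0.2375&1.492\\
5&99\%&0.0091&0.0495&1.400\\
10&97.5\%&0.013125&0.24375&1.623\\
10&99\%&0.0081&0.0990&1.555\\ \hline
\end{tabular}
\caption{Extreme variances and the tail factor of Theorem \ref{thm:tail}.}\label{tab}
\end{table}

Consider ten-day VaR at 99\%. A natural correction for overlap is to multiply the binomial variance by ten and reject when $S_n\ge1.645\,\hi\sqrt n$. No model has a larger variance, yet the asymptotic size of this nominal 5\% test over $\cP_c$ is 7.8\%. Size 5\% is obtained by replacing $1.645$ with approximately $1.85$. Alternatively, Theorem \ref{thm:stop} permits the ordinary normal critical value, at the price of a random sample size.

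These figures are large-sample limits. The extremal models are not offered as descriptions of market data; they mark the limits of what can be guaranteed without assumptions. As in the one-period case, passing the tests is only a necessary condition for correct forecasting.

\appendix
\section{The minimal variance beyond the threshold}\label{app}

Here $h\ge2$. In view of \eqref{pairs}, the problem is to minimise the rate of growth of $\bE\Pi_n$. If $p_h<p\le1/h$, then $r$ is finite by Lemma \ref{lem:Z}, and $r\ge h$ because $Z_n=1-np$ for $0\le n\le h$. The terms $Z_0,\ldots,Z_{r-1}$ lie in $(0,1]$.

\begin{proposition}\label{pA1}
The upper bound in \eqref{sandwich} holds, and it can be replaced by the lower bound when $Z_r=0$. Also $\lo=0$ if $hp=1$, and $\lo\le p$ if $hp>1$.
\end{proposition}

\begin{proof}
Consider the renewal model with a finite cut-off $m$. An exceedance in the $T$th period of a cycle is followed by $h-1$ periods, of which $(T+h-1-m)^+$ belong to later cycles. Each of those periods has conditional exceedance probability $p$. Moreover
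\[\bE\bigl[(T+h-1-m)^+\1_{(T\le m)}\bigr]=\sum_{i=1}^{h-1}(Z_{m-i}-Z_m).\]
Let $K_n$ be the expected number of cycles begun by time $n$. Then $np=\bE N_n=(1-Z_m)K_n+O(1)$, and so
\[\bE\Pi_n=np^2\sum_{i=1}^{h-1}\frac{Z_{m-i}-Z_m}{1-Z_m}+O(1)\le np^2\sum_{i=1}^{h-1}Z_{m-i}+O(1).\]
Take $m=r-1$, or $m=r$ if $Z_r=0$, and apply \eqref{pairs}.

If $hp\ge1$, take a block of length $m=\lfloor1/p\rfloor\le h$ with at most one exceedance, each position having probability $p$. It is admissible, so $\lo^2\le v_m/m\le p(1-mp)\le p^2$. The bound $p(1-mp)$ vanishes when $hp=1$.
\end{proof}

\begin{proposition}\label{pA2}
The lower bound in \eqref{sandwich} holds.
\end{proposition}

\begin{proof}
Put $c=p\sum_{i=1}^{h-1}Z_{r-i}$. We construct stakes $\theta_k$, each a function of $I_1,\ldots,I_{k-h}$, such that for every binary sequence
\begin{equation}\label{hedge}
\sum_{k=1}^n\theta_k(I_k-p)\le\Pi_n-cN_n+C,
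\end{equation}
where $C$ depends only on $h$ and $p$. Under an admissible law the left side has mean zero. Hence $\bE\Pi_n\ge cpn-C$, and \eqref{pairs} gives the result. Pathwise betting arguments of this kind are in the spirit of Dawid and Vovk (1999).

\smallskip\noindent\textit{Step 1: an auxiliary inequality.} Define $\psi$ on the integers by
\[\psi(x)=Z_{r-x}\quad(1\le x\le r),\qquad\psi(x+r)=\psi(x)+1.\]
Then $\psi(0)=0$ and $\psi(r)=1$. Write $\Delta\psi(x)=\psi(x)-\psi(x-1)$. By \eqref{Z} and $Z_r\le0$,
\begin{equation}\label{dpsi}
0<\Delta\psi(1)=Z_{r-1}\le pZ_{r-h},\qquad\Delta\psi(x)=pZ_{r-x-h+1}\quad(2\le x\le r).
\end{equation}
All increments of $\psi$ therefore lie in $(0,p]$. Let
\[\Psi(y)=p\sum_{i=1}^y\psi(i)\quad(y\ge0),\qquad A(x)=\Psi(x+h-1)-\Psi\bigl((x+h-1-r)^+\bigr)\quad(x\ge1-h).\]
Then $A(0)=c$, and $\Delta A(x)=p\min\{1,\psi(x+h-1)\}$ for $x\ge2-h$.

For $x\ge1$ we have $\Delta A(x)\ge\Delta\psi(x)$. This follows from \eqref{dpsi} if $x+h-1\le r$, and otherwise from $\Delta A(x)=p$. For $2-h\le x\le0$ we have $\Delta\psi(x)=\Delta\psi(x+r)=p\ge\Delta A(x)$. Thus $A-\psi$ is smallest at zero:
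\begin{equation}\label{key}
\psi(x)\le A(x)-c,\qquad x\ge1-h.
\end{equation}

\smallskip\noindent\textit{Step 2: the stakes.} Let $T_1<\cdots<T_J$ be the exceedance times up to $n$, so that $J=N_n$. Put $T_0=1-h$ and define
\[s_0=0,\qquad s_j=\min(T_j+h-1,\ s_{j-1}+r),\qquad\theta_k=\psi\bigl(k-s_{N_{k-h}}\bigr).\]
Let $x_j=T_j-s_{j-1}$. Since $s_{j-1}\le T_{j-1}+h-1$, we have $x_j\ge2-h$.

Let $m_j=j-1-N_{T_j-h}$ be the number of exceedances in the $h-1$ periods before $T_j$. Then $\sum_jm_j=\Pi_n$ and $s_{j-1}\le s_{N_{T_j-h}}+m_jr$. Monotonicity of $\psi$ and \eqref{key} give
\[\theta_{T_j}\le\psi(x_j+m_jr)=\psi(x_j)+m_j\le A(x_j)-c+m_j.\]
Summing over $j$,
\begin{equation}\label{paid}
\sum_{k=1}^n\theta_kI_k\le\sum_{j=1}^JA(x_j)-cN_n+\Pi_n.
\end{equation}

\smallskip\noindent\textit{Step 3: summation.} By the definition of $s_j$,
\[A(x_j)=\Psi(T_j+h-1-s_{j-1})-\Psi(T_j+h-1-s_j).\]
The equality $N_{k-h}=j$ holds for $T_j+h\le k\le T_{j+1}+h-1$, where we set $T_{J+1}=n$. Summing $\theta_k$ over these ranges and writing $y=n+h-1-s_J\ge0$, we obtain
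\begin{equation}\label{earned}
p\sum_{k=1}^{n+h-1}\theta_k=\sum_{j=1}^JA(x_j)+\Psi(y).
\end{equation}
For $n<k\le n+h-1$ we have $s_{N_{k-h}}\ge s_J-hr$, and hence $\theta_k\le\psi(y)+h$. Combining this with \eqref{paid} and \eqref{earned},
\[\sum_{k=1}^n\theta_k(I_k-p)\le\Pi_n-cN_n+p(h-1)\bigl(\psi(y)+h\bigr)-\Psi(y).\]
Since $\psi$ grows linearly and $\Psi$ quadratically, the sum of the last two terms is bounded above on $y\ge0$. This proves \eqref{hedge}.
\end{proof}

\begin{proposition}\label{pA3}
If $hp<1$, then $\lo>0$.
\end{proposition}

\begin{proof}
Consider any infinite admissible sequence with its natural filtration, and let $M$ and $R$ be as in Section \ref{sec:qf}. The variable $Q_n=R_n+(h-1)p$ is a sum of conditional probabilities, so it is nonnegative. For $n\ge a+h-1$ we have $\bE[Q_n\mid\cG_a]=(h-1)p$. Because the count is an integer,
\[Q_n\equiv Q_a+(n-a)p+(M_n-M_a)\pmod1.\]
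Put $\eta=1-hp$ and $m=h+\lceil1/p\rceil$. The interval
\[\bigl[(h-1)p+\eta/2,\ 1-\eta/2\bigr)\]
has length $p$. Hence there is a $\cG_a$-measurable index $n\in[a+h-1,a+m]$ for which the fractional part of $Q_a+(n-a)p$ lies in it.

For this $n$, the event $|M_n-M_a|<\eta/4$ implies $Q_n\ge(h-1)p+\eta/4$. By Markov's inequality its conditional probability is at most
\[\frac{(h-1)p}{(h-1)p+\eta/4}\le1-\frac\eta4.\]
Therefore
\[\bE[(M_{a+m}-M_a)^2\mid\cG_a]\ge\bE[(M_n-M_a)^2\mid\cG_a]\ge\eta^3/64.\]
Summing over blocks gives $\bE M_{im}^2\ge i\eta^3/64$. Every finite admissible sequence extends to an infinite one by (b), and $|M_n-S_n|\le h$. It follows that $\lo^2\ge\eta^3/(64m)$.
\end{proof}

\end{document}
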